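# Designs on which non-negative least squares nearly attains the information-theoretic limit of uniform sparse recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Without noise, $2s+1$ well-chosen observations determine every non-negative $s$-sparse vector in $\mathbb R^p$. With noise, the usual guarantees for non-negative least squares (NNLS) require order $s\log(p/s)$ observations. We determine the trade-off between these regimes up to a lower-order factor. For all $p\ge 2s$ and $B\ge1$, there is a non-negative design with $2^{O(\sqrt{\log B})}\cdot O\big(s+s\log(p/s)/B\big)$ rows on which NNLS recovers all such vectors while amplifying the noise by a factor $O(2^B)$. Order $s+s\log(p/s)/B$ rows are necessary. On these designs, thresholded NNLS recovers all but a small fraction of every support. For signal-to-noise ratios (SNR) between a large constant and $p/s$, its sample size is within a factor $(\log \mathrm{SNR})^{o(1)}$ of what any estimator needs on any design under Gaussian noise. The designs are obtained by the probabilistic method.

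## 1 Introduction

Suppose we observe
$$y=X\beta^*+\varepsilon,\tag{1}$$
with a design $X\in\mathbb R^{n\times p}$, noise $\varepsilon$, and a target $\beta^*\succeq0$ whose support $S$ has at most $s$ elements. We study a minimizer $\widehat\beta$ of the NNLS problem
$$\min_{\beta\succeq0}\ \frac1n\|y-X\beta\|_2^2\tag{2}$$
and the support estimate $\widehat S(\lambda)=\{j:\widehat\beta_j>\lambda\}$.

If $\varepsilon=0$, recovery depends on whether the columns indexed by $S$ span a face of the cone $X\mathbb R^p_+$. Slawski and Hein [1] carried this criterion over to noisy data by introducing the *separating hyperplane constant*, the margin by which that face is exposed. We ask how many observations are needed for every support to have a prescribed margin.

Two extreme cases are understood. Vandermonde and low-pass Fourier designs with $2s+1$ rows make every support a face [2, 3]. They are very unstable, however. For the Fourier design, noise is amplified by a power of $p/n$ whose exponent is proportional to the number of clustered support points [4]. At the other extreme, NNLS is stable under restricted eigenvalue or null space conditions [5, 6, 7], and order $s\log(p/s)$ random rows suffice [7]. For Gaussian polytopes the logarithm is needed even without noise [8]. The work closest to ours is that of Zarucha and Jung [9]. They show that uniform recovery from $O(s)$ rows is robust with some finite constant, and they formulate the problem of optimizing that constant for given dimensions.

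Counting arguments suggest what might lie in between. An observation with $B$ reliable bits conveys at most $B$ bits about the support, which leads to lower bounds of order $s\log(p/s)/B$ [10, 11]. Randomized schemes with dedicated decoders come close to this count for each fixed signal [12]. It is much less clear that a convex program can do so for all signals at once. For signed signals, $\ell_1$-minimization cannot: uniform recovery requires order $s\log(p/s)$ rows on every design, even when $\varepsilon=0$ [13].

We show that non-negativity removes this obstruction. On a suitably constructed design, (2) meets the counting bound up to a factor $2^{O(\sqrt{\log B})}=B^{o(1)}$, simultaneously for all supports. For example, noise amplification $O(p/s)$ is possible with $s(\log p)^{o(1)}$ rows.

**Outline.** Section 2 gives the lower bound and states the main theorem. Section 3 treats thresholding. The design is constructed in Section 4.

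**Notation.** Logarithms are to base 2, and $[p]=\{1,\dots,p\}$. We write $A_j$ for a column of $A$, $A_J$ and $v_J$ for restrictions to an index set, and $[A;A']$ for vertical stacking. The norm $\|A\|=\max_j\|A_j\|_1$ is the operator norm on $\ell_1$. The $\ell_1$-distance of $\beta$ from the $s$-sparse vectors is $e_s(\beta)$. The symbols $c,C$ stand for positive universal constants that may change between occurrences.

**Assumptions.** Throughout, $1\le s\le p/2$, and a design satisfies $\|X_j\|_2^2=n$ for all $j$. The noise is arbitrary except in Section 3.

## 2 Separation and the number of observations

**Definition 1** ([1]). *The separating hyperplane constant of $S$ is*
$$\widehat\tau(S)=\min\Big\{\tfrac1{\sqrt n}\|X_S\theta-X_{S^c}w\|_2:\ \theta\in\mathbb R^{|S|},\ w\succeq0,\ \mathbf 1^\top w=1\Big\}.$$

For the equi-correlated designs of [1], $\widehat\tau(S)$ has order $1/\sqrt s$ when $|S|=s$. We measure the margin in bits lost relative to this value. The following bound is a volume argument of the kind used in [10].

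**Proposition 1.** *Let $B\ge1$. If $\widehat\tau(S)\ge2^{-B}/\sqrt s$ for all $|S|\le s$, then*
$$n\ge\max\Big\{s,\ \frac{s\log(p/s)}{14B}\Big\}.$$

*Proof.* Since $\widehat\tau(S\setminus\{j\})>0$ for $j\in S$, any $s$ columns are linearly independent. Hence $n\ge s$.

Take $s$ disjoint blocks of $q=\lfloor p/s\rfloor$ indices, and let $S$ contain one uniformly chosen index from each. The vector $\mu_S=X_S\mathbf 1/\sqrt n$ has total variance at most $s$. Thus at least half of the $q^s$ choices place $\mu_S$ within $\sqrt{2s}$ of its mean.

Each choice differs in at most $s/2$ blocks from at most $2^sq^{s/2}$ choices. Greedy selection from that half therefore gives at least $\frac12(q/4)^{s/2}$ sets that pairwise differ in more than $s/2$ blocks. Any two of them satisfy
$$\|\mu_S-\mu_{S'}\|_2\ge\widehat\tau(S)\,|S'\setminus S|\ge2^{-B}\sqrt s/2.$$
Comparing volumes yields $\frac12(q/4)^{s/2}\le(1+4\sqrt2\cdot2^B)^n\le2^{(B+3)n}$. Since $q\ge p/(2s)$ and $n\ge s$, it follows that $\frac s2\log(p/s)\le7Bn$. $\square$

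Our main result nearly matches this bound.

**Theorem 1.** *Let $B\ge1$ and*
$$n\ \ge\ C\,2^{C\sqrt{\log B}}\ s\Big(1+\frac{\log(p/s)}B\Big).\tag{3}$$
*There is a design $X\in\mathbb R_+^{n\times p}$, with all entries of $\frac1nX^\top X$ at least $1/2$, such that for all $\beta,\beta^*\succeq0$,*
$$\|\beta-\beta^*\|_2+\frac{\|\beta-\beta^*\|_1}{\sqrt s}\le C\,2^B\left(\frac{\|X(\beta-\beta^*)\|_2}{\sqrt n}+\frac{e_s(\beta^*)}{\sqrt s}\right).\tag{4}$$
*In particular:*

*(i) $\widehat\tau(S)\ge c\,2^{-B}/\sqrt s$ for every $|S|\le s$.*

*(ii) For every $\beta^*\succeq0$ and every $\varepsilon\in\mathbb R^n$, each NNLS solution satisfies*
$$\|\widehat\beta-\beta^*\|_2+\frac{\|\widehat\beta-\beta^*\|_1}{\sqrt s}\le C\,2^B\left(\frac{\|\varepsilon\|_2}{\sqrt n}+\frac{e_s(\beta^*)}{\sqrt s}\right).$$

**Remark.** The bound on the Gram matrix makes $X$ self-regularizing in the sense of [1], with constant $1/2$. The design depends on $s$, $p$ and $B$. The estimator is the unmodified program (2).

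**Example 1: Slowly growing amplification.** Let $B\to\infty$ arbitrarily slowly, with $B\le\log(p/s)$. The right side of (3) is then $o(s\log(p/s))$.

**Example 2: Polynomial amplification.** For $B=\log(p/s)$, the amplification is $O(p/s)$, and $O(s)\cdot2^{O(\sqrt{\log\log(p/s)})}$ rows suffice.

## 3 Support recovery by thresholding

Assume now that $\varepsilon$ has independent entries with $\mathbf E e^{t\varepsilon_i}\le e^{\sigma^2t^2/2}$ for all $t$. Let $\beta_{\min}$ be a lower bound on the non-zero coefficients, and define the signal-to-noise ratio $\rho=s\beta_{\min}^2/\sigma^2$.

**Theorem 2.** *Let $\rho\ge4$.*

*(i) Let $0<\eta<1$ and*
$$n\ge\frac C\eta\,2^{C\sqrt{\log\log\rho}}\ s\Big(1+\frac{\log(p/s)}{\log\rho}\Big).$$
*There is a design for which the following holds with probability at least $1-e^{-n/2}$. Simultaneously for all $\beta^*\succeq0$ with at most $s$ non-zero entries, each at least $\beta_{\min}$,*
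$$|\widehat S(\beta_{\min}/2)\,\triangle\, S|\le C\,s\,\rho^{-(1-\eta)}.$$
*Recovery is exact if $\rho^{1-\eta}>Cs$.*

*(ii) Let $\varepsilon\sim N(0,\sigma^2I)$. Suppose that, on some design, some estimator satisfies $\mathbf P(|\widehat S\triangle S|\le s/8)\ge7/8$ for each such $\beta^*$. Then*
$$n\ge c\,s\log(p/s)/\log\rho.$$

For $\rho$ between a large constant and $p/s$, the two sample sizes agree up to a factor $(\log\rho)^{o(1)}$. Part (ii) is of a known type [11], and we include it for comparison.

*Proof.* (i) Apply Theorem 1 with $B=\max\{1,\frac\eta2\log\rho\}$. The noise satisfies $\mathbf Ee^{\varepsilon_i^2/(4\sigma^2)}\le\sqrt2$. By Markov's inequality, $\|\varepsilon\|_2^2\le4\sigma^2n$ with probability at least $1-e^{-n/2}$. On this event, $\|\widehat\beta-\beta^*\|_2^2\le C\rho^\eta\sigma^2$ for every $s$-sparse target. Each misclassified index contributes at least $\beta_{\min}^2/4$ to the left side.

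(ii) Draw $S$ as in Proposition 1, and set its coefficients to $\beta_{\min}$. The total variance of $y$ is at most $n\sigma^2(1+\rho)$, so the mutual information satisfies $I(S;y)\le\frac n2\log(1+\rho)$. From $\widehat S$ we obtain a guess of the index in each block, with average error probability at most $1/4$. Let $h$ be the binary entropy. Fano's inequality in each block, together with concavity, gives
$$I(S;y)\ge s\big(\log q-h(1/4)-\tfrac14\log(q-1)\big)\ge c\,s\log(p/s),$$
since $q\ge2$. $\square$

## 4 Construction of the design

For an $s$-sparse target, the error $\beta-\beta^*$ has at most $s$ negative entries. We use a quantitative form of the corresponding null space condition of [14].

**Definition 2.** *A matrix $A$ is $(m,R)$-stable if $\|A\|\le1$ and $\|v\|_1\le R\|Av\|_1$ for every $v$ with at most $m$ negative entries.*

Hashing will reduce the number of columns to $s2^L$, with $L$ slightly smaller than $B$. The main task is then the following.

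**Proposition 2.** *Let $L=2^b$ with an integer $b\ge1$, and let $D\in[L]$. There is an $(s,R)$-stable matrix with $s2^L$ columns and at most $C3^Dbs$ rows, where*
$$\log R\le Cb^2DL^{1+1/D}.$$

Its proof rests on three lemmas. The first is the standard expander construction [15].

**Lemma 1.** *Let $r,P,K,q$ be integers with $1\le r\le P$, $K\ge8$ and $q\ge2^9r(6P/r)^{8/K}$. There are matrices $H_1,\dots,H_K\in\{0,1\}^{q\times P}$, each with a single one per column, such that $E=\frac1K[H_1;\dots;H_K]$ satisfies*
$$\|v_T\|_1\le\tfrac12\|v_{T^c}\|_1+2\|Ev\|_1\qquad\text{for all }v\text{ and all }|T|\le r.\tag{5}$$
*Moreover, $E$ is $(r,11)$-stable.*

*Proof.* Place the ones independently and uniformly. For a set of $t\le2r$ columns, reveal its $Kt$ ones in turn. Each falls into a previously used row with conditional probability at most $t/q$. The probability that some such set has at least $Kt/8$ repetitions is at most
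$$\sum_{t\le2r}\Big[\frac{eP}t\Big(\frac{2^8t}q\Big)^{K/8}\Big]^t\le\sum_{t\ge1}(e/12)^t<1,$$
because the bracket is largest at $t=2r$.

We may thus assume that any $t\le2r$ columns meet at least $(1-\theta)Kt$ rows, with $\theta=1/8$. By [16, Theorem 13.11], this expansion property with $\theta<1/6$ implies
$$(1-4\theta)\|v_T\|_1\le2\theta\|v_{T^c}\|_1+\|Ev\|_1\qquad\text{for }|T|\le r.$$
This is (5). If $T$ is the set of negative entries of $v$, then
$$\|v_{T^c}\|_1=\|v_T\|_1+\mathbf 1^\top v\le\|v_T\|_1+\|Ev\|_1.$$
With (5), we get $\|v_T\|_1\le5\|Ev\|_1$ and $\|v\|_1\le11\|Ev\|_1$. $\square$

The second lemma compresses vectors whose supports belong to a known family. It is a large-distortion variant of model-based compressed sensing [17, 18].

**Lemma 2.** *Let $N,\ell,g$ be positive integers and $P\le2^\ell N$. Let $\mathcal I$ be a family of at most $2^{gN}$ subsets of $[P]$, each of size at most $N$. There is a matrix $G$ with at most $CN$ rows and $\|G\|\le1$ such that*
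$$\|z_I\|_1\le576\,\ell^22^g\big(\|Gz\|_1+\|z_{I^c}\|_1\big)\qquad\text{for all }z\in\mathbb R^P,\ I\in\mathcal I.$$

*Proof.* If $P\le N$, use the identity. Otherwise it suffices to prove $\|Gz\|_1\ge2^{-g}/(576\ell^2)$ when $\|z\|_1=1$ and $z$ is supported in a member of $\mathcal I$.

Put $r=\lfloor N/\ell\rfloor$. Call such a $z$ *spread* if more than $r$ of its entries have modulus at least $1/(2N)$.

If $r\ge1$, take $E$ from Lemma 1 with $K=40\ell$ and $q=2^{10}r$. This is allowed because $6P/r\le2^{5\ell}$, and $E$ has at most $CN$ rows. If $r=0$, put $E=0$. A vector that is not spread has more than half its norm on at most $r$ entries. In that case $r\ge1$, and (5) gives $\|Ez\|_1\ge1/8$.

For spread vectors, let each column choose $\Delta=12\ell$ positions among $8N$ rows, uniformly with replacement. The probability that some $r+1$ columns meet at most $4N$ rows is at most
$$\Big(\frac{eP}{r+1}\Big)^{r+1}2^{8N}2^{-\Delta(r+1)}\le2^{(3\ell+8\ell-12\ell)(r+1)}<1.$$
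Fix positions for which this does not happen. Fill them with independent uniform variables on $[-1,1]$ to obtain a matrix $F$ with $\|F\|\le\Delta$.

For a fixed spread $z$, at least $4N$ of the independent entries of $Fz$ have density bounded by $N$. Consequently,
$$\mathbf P(\|Fz\|_1\le t)\le\frac{(2tN)^{4N}}{(4N)!}\le(2t)^{4N}.$$
Take $t=2^{-g}/\Delta$. For each $I$, the spread vectors supported in $I$ contain a net of $\ell_1$-radius $t/(2\Delta)$ and size at most $(6\Delta/t)^N$. The union bound over all these nets is $(96\cdot2^g\Delta t^3)^N<1$. Hence some $F$ satisfies $\|Fz\|_1\ge t/2$ for all spread $z$. The matrix $G=\frac12[E;F/\Delta]$ has the required properties. $\square$

The third lemma is efficient when there are few negative entries. It combines the squared polynomials of [2, 3] with the interpolation step of list decoding [19].

**Lemma 3.** *For integers $m,D\ge1$ and $U\ge2$, there is an $(m,R)$-stable matrix with $U$ columns and at most $C3^Dm$ rows, where $\log R\le CDm^{1/D}\log(DU)$.*

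*Proof.* If $m>U$, use the identity. Otherwise put
$$k=\lfloor(2m)^{1/D}\rfloor,\qquad Q=2kDU^2,\qquad a=Q^{kD}.$$
Draw $\xi_1,\dots,\xi_U$ independently and uniformly from $[Q]^D$. The polynomials of degree at most $k$ in each of $D$ variables form a space of dimension $M=(k+1)^D$, and $2m<M\le a$.

Siegel's lemma states that $m$ homogeneous linear equations in $M>m$ unknowns, with integer coefficients bounded by $a$, have a non-zero integer solution bounded by $(Ma)^{m/(M-m)}$. For each $m$-set $T\subseteq[U]$, we can therefore choose a non-zero polynomial $f_T$ in this space that vanishes at $\xi_j$ for $j\in T$ and has integer coefficients bounded by $a^2$. We let the choice depend only on these $m$ points.

By the Schwartz–Zippel lemma, each other $\xi_j$ is a zero of $f_T$ with conditional probability at most $kD/Q$. These events are conditionally independent, and $U^{2m}(kD/Q)^m<1$. We can thus fix the points so that every set $I_T=\{j:f_T(\xi_j)=0\}$ has fewer than $2m$ elements.

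Let the $j$-th column of $V$ list the monomials of degree at most $2k$ in each variable, evaluated at $\xi_j$ and divided by $a^3$. There are $(2k+1)^D\le\min\{2\cdot3^Dm,\ a\}$ rows, so $\|V\|\le1$.

Suppose the negative entries of $v$ lie in $T$. The polynomial $f_T^2$ has coefficients bounded by $a^5$. Its value at $\xi_j$ is zero for $j\in I_T$ and at least one otherwise. Therefore
$$\|v_{I_T^c}\|_1\le\sum_jf_T(\xi_j)^2v_j\le a^8\|Vv\|_1.$$
Apply Lemma 2 to the sets $I_T$, with $N=2m$ and $\ell=g=\lceil\log U\rceil$. It gives
$$\|v_{I_T}\|_1\le CU^3\big(\|Gv\|_1+\|v_{I_T^c}\|_1\big).$$
So $\frac12[V;G]$ is $(m,CU^3a^8)$-stable. The bounds $k\le2m^{1/D}$ and $Q\le4DU^3$ complete the proof. $\square$

Using Lemma 3 with $m=s$ would lose a number of bits that grows with $s$. We instead arrange the columns as leaves of a forest and use the lemma only with $m\le L$. The nodes above more than $L$ negative entries can be described with $O(s)$ bits, so Lemma 2 handles them cheaply. Below these nodes, we follow the negative entries through windows of doubling length. Longer windows lose more bits, but they start at proportionally fewer levels.

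*Proof of Proposition 2.*

**Step 1:** *Local measurements.* Identify the columns with the leaves of $s$ complete binary trees of depth $L$. Write $|u|$ for the level of a node $u$, with roots at level zero. We regard a node as lying zero levels below itself.

For a vector $v$ on the leaves, let $v(u)$ be the sum of its entries below $u$. Let $v[u,w]$ list the sums $v(u')$ over the nodes $u'$ below $u$ at level $\min\{|u|+w,L\}$, padded with zeros to length $2^w$. The norm $\|v[u,w]\|_1$ is non-decreasing in $w$ and constant for $w\ge L$.

The *scales* are $g=1,2,4,\dots,L$. Put
$$\kappa=\lceil CbDL^{1/D}\rceil,\qquad R_g=2^{\kappa g},\qquad\delta_g=\frac1{4R_g^2},\qquad\gamma=6b\kappa,\qquad\alpha=2\gamma+6.$$
We choose the constant in $\kappa$ large enough for two properties. First, $R_g\ge576(2L)^22^g$. Second, for $0\le i\le b$, Lemma 3 provides a $(2^i,R_g)$-stable matrix $A_{g,i}$ with $2^{8g}$ columns and at most $C_13^D2^i$ rows. Here $C_1$ is a universal positive integer.

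At scale $g$, define a vector $z^g=z^g(v)$ with blocks
$$z^g_{u,i}=2^{-\alpha|u|}\,\delta_g^{\,i}\,A_{g,i}\,v[u,8g],\qquad g\text{ divides }|u|,\quad0\le i\le b.\tag{6}$$
The map $v\mapsto z^g$ is linear. Summing the two geometric series gives $\|z^g\|_1\le4\|v\|_1$.

**Step 2:** *Selecting and compressing blocks.* Let $S$ be a set of at most $s$ leaves. Call a node *occupied* if some element of $S$ lies below it, and *heavy* if more than $L$ do. Leaves are not heavy, and each other level has at most $s/L$ heavy nodes. So there are at most $s$ heavy nodes.

A *cluster root* is a non-heavy node that is a root or has a heavy parent. There are at most $2s$ cluster roots, and each non-heavy node lies below exactly one. Denote their set by $\mathcal R$.

At scale $g$, a node whose level is divisible by $g$ is *selected* if it is heavy, or is a cluster root, or is occupied and lies fewer than $8g$ levels below a cluster root.

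For a selected $u$, let $d(u)$ count the occupied nodes below it at level $\min\{|u|+8g,L\}$. Let $i(u)$ be the least $i\in\{0,\dots,b\}$ with $2^i\ge d(u)$, or $b$ if there is none. Let $I_g(S)$ consist of the coordinates of the blocks $(u,i)$ with $u$ selected and $i\le i(u)$.

We claim that
$$\sum_{u\text{ selected}}\max\{1,d(u)\}\le19s.$$
There are three contributions.

- Unoccupied cluster roots contribute at most $2s$.
- Occupied non-heavy nodes contribute at most $8s$, since each element of $S$ lies below at most eight selected nodes of this kind.
- Heavy nodes contribute at most $9s$. To see this, call a node *branching* if both its children are occupied. Then $d(u)-1$ is the number of branching nodes fewer than $8g$ levels below $u$. There are at most $s$ branching nodes, and each is counted for at most eight nodes $u$.

Since $\sum_{i\le i(u)}2^i\le4\max\{1,d(u)\}$, we obtain
$$|I_g(S)|\le N:=76\,C_13^Ds.$$

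Next we count the possible sets $I_g(S)$. Each is determined by the heavy nodes and by the occupied nodes at most $16g$ levels below a cluster root. Encode these in breadth-first order. At most $3s$ bits identify the heavy nodes and cluster roots, and at most $2s$ more say which cluster roots are occupied. For each occupied node fewer than $16g$ levels below a cluster root, two bits say which children are occupied. The total is at most $37gs\le gN$ bits.

Finally, $z^g$ has at most $s2^{L+1}\cdot2LC_13^D\le2^{2L}N$ coordinates. Lemma 2, with $\ell=2L$, gives one matrix $G_g$ with at most $CN$ rows and $\|G_g\|\le1$ such that
$$\|z_{I_g(S)}\|_1\le R_g\big(\|G_gz\|_1+\|z_{I_g(S)^c}\|_1\big)\qquad\text{for all }z\text{ and }S.\tag{7}$$
Define $Av$ by stacking the vectors $G_gz^g(v)$ over all scales and dividing by $4(b+1)$. Then $\|A\|\le1$, and $A$ has at most $C3^Dbs$ rows.

**Step 3:** *Controlling the remaining blocks.* Fix $v$ with at most $s$ negative entries, and let $S$ be their set. Define
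$$Y=\sum_g\|G_gz^g\|_1,\qquad Z_g=\|z^g_{I_g(S)}\|_1,$$
$$M(w)=\sum_{r\in\mathcal R}2^{-\alpha|r|}\|v[r,w]\|_1,\qquad J=\sum_{t\ge1}2^{-\alpha t}M(2t).$$
The sum $J$ is finite because $M$ is bounded.

The signs of $v$ enter in two ways. If $u$ is unoccupied, then $\|v[u,8g]\|_1=|v(u)|$. If $u$ is selected, then $v[u,8g]$ has at most $d(u)$ negative entries. Hence, whenever $d(u)\le2^{i(u)}$,
$$2^{-\alpha|u|}\delta_g^{\,i(u)}\|v[u,8g]\|_1\le R_g\|z^g_{u,i(u)}\|_1.\tag{8}$$

Consider first the blocks with $u$ selected and $i>i(u)$. They exist only if $i(u)<b$, so (8) applies. Their total norm is at most $2\delta_gR_gZ_g=Z_g/(2R_g)$.

Every other block outside $I_g(S)$ belongs to an unselected node $u$, which lies $t\ge1$ levels below some $r\in\mathcal R$. The blocks of $u$ have total norm at most
$$2\cdot2^{-\alpha(|r|+t)}\|v[u,8g]\|_1.$$
Fix $r$ and $t$, and sum $\|v[u,8g]\|_1$ over these nodes. If $t<8g$, they are unoccupied, and the sum is at most $\|v[r,t]\|_1$. If $t\ge8g$, it is at most $\|v[r,t+8g]\|_1$. Both bounds are at most $\|v[r,2t]\|_1$. The unselected nodes therefore contribute at most $2J$.

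Now (7) gives $Z_g\le R_g(Y+2J)+Z_g/2$, and so
$$Z_g\le4R_g(Y+J).\tag{9}$$

**Step 4:** *Passing from one scale to the next.* For $r\in\mathcal R$, let $a$ be the least multiple of $g$ with $a\ge|r|$. Then $a-|r|\le g-1$, and $a\le L$ because $g$ divides $L$. By monotonicity,
$$\|v[r,8g]\|_1\le\sum_{u\text{ below }r,\ |u|=a}\|v[u,8g]\|_1.$$
The unselected nodes in this sum are unoccupied and contribute at most $\|v[r,g]\|_1$. For $g=1$ there are none, since then $u=r$. The selected nodes in the sum are not heavy. They satisfy $d(u)\le L=2^b$, so (8) applies to them.

Multiply by $2^{-\alpha|r|}$ and sum over $r$ to obtain
$$M(8g)\le\mathbf 1_{\{g>1\}}M(g)+2^{\alpha(g-1)}\delta_g^{-b}R_gZ_g.$$
Since $R_g\ge4$, we have $4R_g^2\delta_g^{-b}\le R_g^{3b+3}\le2^{\gamma g}$. Using (9) and $M(g)\le M(4g)$, we get
$$M(8g)\le\mathbf 1_{\{g>1\}}M(4g)+2^{\alpha(g-1)+\gamma g}(Y+J).$$
The last term at least doubles when $g$ doubles. Induction over the scales gives
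$$M(8g)\le2\cdot2^{\alpha(g-1)+\gamma g}(Y+J).\tag{10}$$

**Step 5:** *Eliminating $J$.* For $t\ge1$, let $g$ be the least scale with $8g\ge\min\{2t,L\}$. Then $M(2t)\le M(8g)$. Either $g=1$ or $g<t/2$, so $g-1\le t/2$ and $g\le t$. By (10) and $\alpha/2-\gamma=3$,
$$J\le2(Y+J)\sum_{t\ge1}2^{-3t}=\tfrac27(Y+J).$$
Thus $J\le Y$. The subtrees of the cluster roots partition the leaves, so (10) with $g=L$ yields
$$\|v\|_1\le2^{\alpha L}M(8L)\le4\cdot2^{(2\alpha+\gamma)L}\,Y.$$
As $Y=4(b+1)\|Av\|_1$ and $\alpha,\gamma\le Cb^2DL^{1/D}$, the proposition follows. $\square$

A standard Gaussian argument converts $\ell_1$-control into $\ell_2$-control.

**Lemma 4.** *For $L\ge1$, there is a matrix $W$ with at most $Cs(1+\log(p/s)/L)$ rows and $\|W_j\|_2\le1$ such that*
$$\|v\|_2\le2^{CL}\big(\|Wv\|_2+\|v\|_1/\sqrt s\big)\qquad\text{for all }v\in\mathbb R^p.$$

*Proof.* Put $m=2s+\lceil s\log(ep/s)/L\rceil$, so that $\binom ps\le2^{Lm}$. Let $\Gamma\in\mathbb R^{m\times p}$ have independent $N(0,1/m)$ entries. Put $a=4\sqrt L$ and $t=4^{-L}/(70a)$.

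By Gaussian concentration, a fixed set of $s$ columns has spectral norm above $a$ with probability at most $e^{-2Lm}$. For a fixed unit vector $x$, the chi-squared lower tail gives $\mathbf P(\|\Gamma x\|_2\le t)\le(\sqrt e\,t)^m$. On each support, take a net of the unit sphere with radius $t/(2a)$ and size at most $(6a/t)^{m/2}$. The total failure probability is at most
$$(2e^{-2})^{Lm}+\big(2^L\sqrt{6eat}\big)^m<1.$$
Thus some $W=\Gamma/a$ satisfies $\frac t{2a}\|x\|_2\le\|Wx\|_2\le\|x\|_2$ for all $s$-sparse $x$.

Split $v$ into groups $T_0,T_1,\dots$ of $s$ entries in order of decreasing modulus. Then $\sum_{k\ge1}\|v_{T_k}\|_2\le\|v\|_1/\sqrt s$, and consequently
$$\|v_{T_0}\|_2\le\frac{2a}t\big(\|Wv\|_2+\|v\|_1/\sqrt s\big).$$
Adding these two inequalities proves the claim. $\square$

*Proof of Theorem 1.* Let $L=2^b$ with $b\ge5$, and let $D\in[L]$. Both are chosen in Step 3.

**Step 1:** *Reducing the number of columns.* Put $K=\lceil8+16\log(6p/s)/L\rceil$. Then $(6p/s)^{8/K}\le2^{L/2}$, so Lemma 1 applies with $r=s$, $P=p$ and $q=s2^L$. Let $A$ be the $(s,R)$-stable matrix of Proposition 2, with $n_0\le C3^Dbs$ rows. Set
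$$F=K^{-1/2}[AH_1;\dots;AH_K],\qquad\nu(v)=\frac1K\sum_k\|AH_kv\|_1.$$
The columns of $F$ have Euclidean norm at most one. The seminorm $\nu$ satisfies $\nu(v)\le\|v\|_1$ and $\nu(v)\le\sqrt{n_0}\|Fv\|_2$.

If $v$ has at most $s$ negative entries, so does each $H_kv$. Lemma 1 and Proposition 2 then give $\|v\|_1\le11R\,\nu(v)$. Apply this to $\beta-\beta^\circ$, where $\beta^\circ$ retains the $s$ largest entries of $\beta^*$. We obtain
$$\|\beta-\beta^*\|_1\le11R\sqrt{n_0}\,\|F(\beta-\beta^*)\|_2+(11R+1)\,e_s(\beta^*).\tag{11}$$

**Step 2:** *Making the design non-negative.* Let $V=[F;W]/\sqrt2$, with $W$ from Lemma 4. Write $V=V^+-V^-$ for its entry-wise positive and negative parts, and put $w_j=(1-\|V_j\|_2^2)^{1/2}$. Define
$$X=\sqrt{n/2}\ [\mathbf 1^\top;V^+;V^-;w^\top],$$
adding zero rows to reach $n$ rows. This is possible whenever
$$n\ge C3^Db\,s\big(1+\log(p/s)/L\big).\tag{12}$$
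The matrix $X$ is non-negative and has $\|X_j\|_2^2=n$. Its first row makes every entry of $\frac1nX^\top X$ at least $1/2$. Also $\|Vv\|_2\le2\|Xv\|_2/\sqrt n$ for all $v$. Hence (11) and Lemma 4 prove (4) with $C2^B$ replaced by
$$2^{Cb^2DL^{1+1/D}}.\tag{13}$$

**Step 3:** *Choosing the parameters.* Take $D=\lceil\sqrt b\rceil$. Then $3^Db\le2^{C\sqrt b}$, and the exponent in (13) is at most $\Psi(b)=2^{b+C_2\sqrt b}$ for a universal $C_2$.

If $B\ge\Psi(5)$, choose the largest $b$ with $\Psi(b)\le B$. Then $b\le\log B$, and $B<\Psi(b+1)$ gives $1/L\le2^{C\sqrt{\log B}}/B$. So (3) implies (12), and (13) is at most $2^B$.

If $B<\Psi(5)$, take $b=5$. Then (13) is a universal constant, and (3) again implies (12). This proves (4).

**Step 4:** *Deriving (i) and (ii).* For $\theta,w$ as in Definition 1, let $v_S=-\theta$ and $v_{S^c}=w$. Apply (4) with $\beta$ and $\beta^*$ the positive and negative parts of $v$. Since $e_s(\beta^*)=0$ and $\|v\|_1\ge1$, this gives (i).

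The fit $X\widehat\beta$ is the projection of $y$ onto a closed convex cone containing $X\beta^*$. Therefore $\|X(\widehat\beta-\beta^*)\|_2\le\|\varepsilon\|_2$, and (4) gives (ii). $\square$

**Conclusion.** The factor $\log(p/s)$ in uniform guarantees for NNLS can be traded against noise amplification at nearly the best possible rate, by changing only the design. Two limitations remain. We do not know whether the factor $2^{O(\sqrt{\log B})}$ between Proposition 1 and Theorem 1 is necessary. The construction is also probabilistic and has large constants, so it establishes what NNLS can achieve without yet providing a practical design.

## References

[1] M. Slawski and M. Hein. Sparse recovery by thresholded non-negative least squares. In *NIPS*, 2011.

[2] D. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proceedings of the National Academy of Sciences*, 102:9446–9451, 2005.

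[3] J.-J. Fuchs. Sparsity and uniqueness for some specific under-determined linear systems. In *ICASSP*, 2005.

[4] V. Morgenshtern and E. Candès. Super-resolution of positive sources: the discrete setup. *SIAM Journal on Imaging Sciences*, 9:412–444, 2016.

[5] M. Slawski and M. Hein. Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. *Electronic Journal of Statistics*, 7:3004–3056, 2013.

[6] N. Meinshausen. Sign-constrained least squares estimation for high-dimensional regression. *Electronic Journal of Statistics*, 7:1607–1631, 2013.

[7] R. Kueng and P. Jung. Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. *IEEE Transactions on Information Theory*, 64:689–703, 2018.

[8] D. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society*, 22:1–53, 2009.

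[9] H. B. Zarucha and P. Jung. Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503, 2024.

[10] K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

[11] G. Reeves and M. Gastpar. Approximate sparsity pattern recovery: information-theoretic lower bounds. *IEEE Transactions on Information Theory*, 59:3451–3465, 2013.

[12] E. Price and D. Woodruff. Applications of the Shannon–Hartley theorem to data streams and sparse recovery. In *ISIT*, 2012.

[13] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26:629–640, 2010.

[14] M. A. Khajehnejad, A. Dimakis, W. Xu, and B. Hassibi. Sparse recovery of positive signals with minimal expansion. arXiv:0902.4045, 2009.

[15] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Allerton Conference*, 2008.

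[16] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[17] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Transactions on Information Theory*, 56:1982–2001, 2010.

[18] P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. In *ICALP*, 2013.

[19] M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13:180–193, 1997.
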